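# Exact Max-Kernel Search with Short Certificates: The Tradeoff Between Indexing and Querying

Claude

*Autonomous unpublished manuscript*

## Abstract

An index for max-kernel search pays for kernel evaluations when it is built and again at every query. We study how these two costs trade off for an arbitrary black-box Mercer kernel and an arbitrary set of $n$ objects. Our only assumption is that the query has *directional rank* at most $k$. Up to an additive 2, this rank is the length of the shortest certificate of the answer when the query's self-kernel value is known only within a fixed constant factor.

For every $1\le t\le n$, we build an index from $O(n^2/t^2+nk^3\log^3 n)$ expected evaluations. With high probability, it answers every such query with $O(tk^2\log^3 n)$ expected evaluations. Its answers are always exact. For some $k=O(\log^2 n)$, we prove that $t$ evaluations per query require $\Omega(n^2/(t^2\log^2 n))$ evaluations during construction. Thus, for this and larger polylogarithmic ranks, the best query cost of a near-linear index is $\sqrt n$ up to polylogarithmic factors.

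These bounds count kernel evaluations only. A query also takes $n\cdot\mathrm{poly}(k,\log n)$ arithmetic operations, and the construction takes $2^{O(k^2\log^2 n)}$. Given sample queries, we give a polynomial-time construction whose guarantee holds in expectation over the query distribution. It answers any batch of $n$ queries of rank at most $k$ with $n^{4/3}\,\mathrm{poly}(k,\log n)$ expected evaluations in total.

## 1 Introduction

**Max-kernel search.** Let $S$ be a set of $n$ objects and $\mathcal K$ a Mercer kernel. Given a query $q$, max-kernel search (MKS) asks for an object
$$p\in\arg\max_{r\in S}\mathcal K(q,r).$$
For strings, graphs and other abstract objects, the kernel may be the only access to the data, and evaluating it may be expensive. The number of kernel evaluations is then the natural cost.

Curtin, Ram and Gray [1] gave a cover-tree algorithm for exact MKS. Their stated bounds are $O(c^6n\log n)$ for construction and $O(c^{12}\gamma^2\log n)$ per query. Here $c$ is the expansion constant of the data and $\gamma$ is its *directional concentration constant*. They required that an index have subquadratic construction cost, and they left open an analysis without $\gamma$.

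**A case for assumptions on the query.** The constant $\gamma$ is at least the affine dimension of the data in feature space (Proposition 2.2). For a strictly positive definite kernel it is therefore at least $n-1$. Some assumption is nevertheless needed, since finding a query hidden among $n$ orthonormal objects takes $\Omega(n)$ evaluations.

We assume only that the answer to the query has a short certificate, in a sense that tolerates a constant-factor error in $\mathcal K(q,q)$. Different queries may have unrelated certificates, and most queries may have no short one. The question is what it costs to find the answer when the kernel matrix of $S$ must also be paid for, entry by entry.

**Contributions.**

- **A measure of hardness.** The directional rank of a query characterizes its certificate length up to an additive 2. It never exceeds $\gamma+1$ (Section 2).
- **An index for every kernel and data set.** With $O(n^2/t^2+nk^3\log^3 n)$ expected evaluations of preprocessing, every query of rank at most $k$ takes $O(tk^2\log^3 n)$ expected evaluations, with high probability over the index (Theorem 5.1). The bounds do not depend on $c$, $\gamma$, the dimension, the spread or the smallest score gap.
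- **A matching lower bound.** The term $n^2/t^2$ is optimal up to polylogarithmic factors at rank $O(\log^2 n)$, even for methods that may err. For each $\varepsilon>0$, a bound of $\Omega(n^{2-\varepsilon}/t^2)$ holds with constant rank and constant expansion, for $t\le\sqrt n$ and infinitely many $n$ (Theorem 5.2).
- **A polynomial-time construction from sample queries.** It answers any batch of $Q$ queries of rank at most $k$ with $(n+Q+(nQ)^{2/3})\,\mathrm{poly}(k,\log n)$ expected evaluations, construction included (Section 6).

All results assume exact real arithmetic. We do not obtain sublinear arithmetic time per query. The construction for worst-case queries needs quasi-polynomial computation when $k$ is polylogarithmic.

### 1.1 Related work

Ram and Gray [2] introduced tree-based exact search for inner products, with a kernel extension that needs quadratic preprocessing. The algorithm of [1] was extended to batches in [3]. Elkin and Kurlin [4] identified a gap in the counting argument used in these cover-tree analyses. Nothing below depends on that argument.

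In metric spaces, AESA [5] stores all pairwise distances, and LAESA [6] stores the distances to a set of pivots. Krauthgamer and Lee [7] relate the black-box complexity of approximate nearest-neighbor search to doubling dimension. Clarkson [8] builds metric indexes from sample queries.

The kernel analogue of a pivot table is the Nyström approximation [9, 10]. Related factorizations have been used for approximate search with expensive similarity functions [11]. A full table for $n/t$ landmarks costs $n^2/t$ evaluations. We reach $n^2/t^2$ by computing the landmark-to-landmark entries and only a few more entries per object.

Certificates for exact neighbor search appear in [12]. Bachoc, Cesari and Gerchinovitz [13] prove instance-dependent bounds for certified Lipschitz optimization, with slack in the Lipschitz constant playing the role of our slack in $\mathcal K(q,q)$. Noise-free kernel optimization [14, 15] uses the same kind of score bounds as our search, but treats the kernel matrix as free.

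We use several known ideas. Repeated sampling and elimination follows the inference-dimension method of Kane, Lovett, Moran and Zhang [16]. Lemma 2.3 is a relative of the comparisons between selected vectors and optimal subspaces in [17, 18]. We also use an $\varepsilon$-net argument [19], the fact that a random order has few record minima [20], and a grid incidence construction in the style of Elekes [21]. We know of no earlier tight tradeoff between construction and query evaluations for exact MKS.

**This paper.** Section 2 defines directional rank. Section 3 builds the index and Section 4 searches it. Section 5 proves both sides of the tradeoff. Section 6 treats sample queries and batches.

## 2 The hardness of max-kernel search

An algorithm may request $\mathcal K(x,y)$ for $x,y\in S$ and, once $q$ arrives, for $x,y\in S\cup\{q\}$. Our algorithms store requested values and never pay for one twice. Throughout, $n\ge2$, $1\le k\le n$, and $\log$ is to base 2.

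We identify each object with its feature vector in the Hilbert space $\mathcal H$. If $\mathcal K(q,q)=0$, every answer is correct. Otherwise we rescale so that $\|q\|=1$, and write
$$f(r)=\langle q,r\rangle,\qquad f^*=\max_{r\in S}f(r),\qquad \Delta(r)=f^*-f(r).$$
For a set $A$ of vectors, $P_A$ is the orthogonal projection onto its span, and $d(x,A)=\|x-P_Ax\|$.

### 2.1 Directional rank

**Definition 2.1.** The *directional rank* $\rho(q)$ is the least dimension of a subspace $V\subseteq\mathcal H$ such that
$$d(r,V)\le \Delta(r)/30\qquad\text{for all }r\in S. \tag{1}$$

Objects that score almost as well as the winner must be approximated closely, while objects with low scores may be approximated coarsely. We have not optimized the constant 30.

Call $Z\subseteq\mathcal H$ a *certificate* for $q$ if a single $p\in S$ maximizes $\langle u,\cdot\rangle$ over $S$ for every $u$ satisfying
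$$\|u\|^2\le901\qquad\text{and}\qquad\langle u,z\rangle=\langle q,z\rangle\ \text{ for all } z\in Z.$$

**Proposition 2.1.** *The smallest certificate has size between $\rho(q)-2$ and $\rho(q)+1$.*

*Proof.* Given $Z$ and $p$, let $V=\operatorname{span}(Z\cup\{p,q\})$. For $r\notin V$, let $e$ be the unit vector along $r-P_Vr$. The vector $u=q+30e$ has squared norm 901 and agrees with $q$ on $Z$ and on $p$. Hence $f(r)+30\,d(r,V)\le f(p)\le f^*$, which is (1).

Conversely, let $V$ satisfy (1), and let $Z$ be a basis of $V+\operatorname{span}(q)$. For any admissible $u$, the vector $u-q$ is orthogonal to this space and has norm at most 30. So $\langle u,r\rangle\le f(r)+30\,d(r,V)\le f^*$ for all $r$. Equality holds at any maximizer of $f$, because such an object lies in $V$. ∎

To interpret this, *pad* $q$ with a component of length 30 orthogonal to $\mathcal H$. No score changes, and the self-kernel value becomes 901. The vectors $q+30e$ in the proof have the same norm as the padded query. Therefore every algorithm that never errs needs at least $\rho(q)-2$ evaluations on the padded query. This holds even if it knows the entire kernel matrix of $S$ and can probe with arbitrary vectors of $\mathcal H$.

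Some slack in the norm is necessary for short certificates to help. If $q$ is one of $n$ orthonormal objects, a single evaluation and the exact value of $\mathcal K(q,q)$ certify the answer. Finding the answer still takes $\Omega(n)$ evaluations.

### 2.2 Comparison with directional concentration

In [1], $\gamma$ is the least number with the following property. For every unit vector $u$, every $p\in S$ and every $\delta>0$, the set $\{r\in S:|\langle u,r-p\rangle|\le\delta\}$ can be covered by $\gamma$ balls of radius $\delta$.

**Proposition 2.2.** *If $S$ has affine dimension $D$ in $\mathcal H$, then $\gamma\ge D$. In particular, $\rho(q)\le\gamma+1$ for every $q$.*

*Proof.* Assume $D\ge1$ and choose $D$ affinely independent objects. Some unit vector parallel to the affine hull of $S$ is orthogonal to all their differences. These objects lie in the corresponding slab for every $\delta$, and for small $\delta$ they require $D$ balls. For the last claim, take $V=\operatorname{span}S$. ∎

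The rank can be much smaller than $\gamma$. For example, if $S$ lies within distance $\eta$ of a $D$-dimensional subspace, then
$$\rho(q)\le D+|\{r:\Delta(r)<30\eta\}|,$$
although $\gamma$ may be $n-1$.

### 2.3 Sampling in place of a subspace

The subspace in (1) is unknown. A small random sample is an adequate substitute, object by object.

**Lemma 2.3.** *Let $T$ be a finite nonempty family of vectors, and let $\dim V\le k$. Let $B$ consist of $16k$ independent uniform samples from $T$. The expected number of $x\in T$ with $d(x,B)>2\,d(x,V)$ is at most $|T|/8$.*

*Proof.* Consider any $16k+1$ vectors $x_i$. Let $d_i$ be the distance from $x_i$ to the span of the others, and call $i$ *bad* if $d_i>2\,d(x_i,V)$. Suppose that $h$ indices are bad.

For bad $i$, let $e_i$ be the unit vector along the component of $x_i$ orthogonal to the others. On the bad indices, the matrix with entries $\langle e_i,x_j/d_j\rangle$ is the identity. Write $x_j/d_j=v_j+z_j$, with $v_j\in V$ and $\|z_j\|\le1/2$. This gives $I_h=L+N$, where $L$ has rank at most $k$ and $N_{ij}=\langle e_i,z_j\rangle$.

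The nuclear norm of $N$ is at most
$$\Big(\sum_i\|e_i\|^2\Big)^{1/2}\Big(\sum_j\|z_j\|^2\Big)^{1/2}\le h/2.$$
It is also at least $h-k$, because $N$ acts as the identity on $\ker L$. Thus $h\le2k$.

Apply this to $B$ together with one more independent sample. By symmetry, the extra sample is bad with probability at most $2k/(16k+1)<1/8$. ∎

Set
$$s=16k\lceil\log n\rceil.$$
Apply the lemma repeatedly to the vectors not yet approximated, each time choosing a sample that does at least as well as the expectation. This proves the following.

**Corollary 2.4.** *If $|T|\le n$ and $\dim V\le k$, some $A\subseteq T$ with $|A|\le s$ satisfies $d(x,A)\le2\,d(x,V)$ for every $x\in T$.*

## 3 Indexing in kernel space with landmarks

**The index.** We store every $\mathcal K(r,r)$, and a set $R\subseteq S$ of *landmarks* with all their pairwise kernel values. Each object $r$ also has a *support* $B_r\subseteq R$, initially empty, and stores its kernel values with that support. These values determine
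$$\hat r=P_{B_r}r,\qquad \sigma_r=\|r-\hat r\|.$$
Each $\hat r$ is a known combination of landmarks. Inner products among the landmarks and the vectors $\hat r$ therefore need no further evaluations.

To *offer* a set $B\subseteq R$ to $r$, we evaluate $r$ against $B$, and replace $B_r$ by $B$ if this decreases $\sigma_r$. An offer costs at most $|B|$ evaluations, and $\sigma_r$ never increases.

The *backlog* of a query is
$$X(q)=|\{r\in S:\sigma_r>\Delta(r)/8\}|.$$
Section 4 shows that the backlog controls the query cost. The task here is to make it small for all queries of rank at most $k$, while making few offers to each object.

### 3.1 Guides

A *guide* is an affine function $g(x)=\theta-\langle u,x\rangle$ with $\|u\|\le2$. It plays the role of the gap function $\Delta$ of a possible query. We say that $g$ has *cleared* $r$ if
$$12\sigma_r\le g(\hat r)$$
holds for the current approximation of $r$, or held for an earlier one. Since $|g(r)-g(\hat r)|\le2\sigma_r$, we have two facts:

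- **(C1)** If $g$ has cleared $r$, then $10\sigma_r\le g(r)$.
- **(C2)** If $14\sigma_r\le g(r)$, then $g$ has cleared $r$.

Both of our constructions have the following form. There is a fixed finite family $\mathcal G$ of guides. There is also a set of *live* guides, which is determined by the past and only shrinks. Each step chooses a live guide uniformly at random and *serves*, by means of offers, every object that it has not cleared. Certain pairs $(g,r)$, fixed in advance, are *helpful*: whenever $g$ serves $r$, the result satisfies $14\sigma_r\le g(r)$. The algorithm need not know which pairs these are.

**Lemma 3.1.** *Each object is served by a guide helpful to it at most $2(1+\log|\mathcal G|)$ times in expectation.*

*Proof.* Fix $r$. Let $N$ count the live guides that are helpful to $r$ and have not cleared it. This number never increases.

Condition on the past, and on the next guide $g$ being one of these $N$. Then $g$ is uniform among them. After the step, (C2) shows that every $g'$ with $g'(r)\ge g(r)$ has cleared $r$. With probability at least $1/2$, the guide $g$ is among the first $\lceil N/2\rceil$ in increasing order of value at $r$. In that case the new count is at most $N/2$. Such a halving can occur at most $1+\log|\mathcal G|$ times. ∎

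### 3.2 Guides for all queries at once

Fix $1\le t\le n$. Let $R$ consist of $m=\lceil n/t\rceil$ independent uniform samples from $S$, and put
$$\tau=(2s+3)\,t\ln(n+1).$$
For $A\subseteq S$ with $|A|\le s$, $u\in\operatorname{span}A$ and $\theta\in\mathbb R$, define the *cone*
$$C(A,u,\theta)=\{r\in S:\ 14\,d(r,A)\le\theta-\langle u,r\rangle\}.$$

**Lemma 3.2.** *With probability at least $1-n^{-2}$, every cone that contains $R$ omits at most $\tau$ objects of $S$.*

*Proof.* There are at most $(n+1)^s$ choices of $A$. For fixed $A$, membership of each object is one linear inequality in at most $s+1$ real parameters. So there are at most $(n+1)^{s+1}$ distinct cones for that $A$. This family does not depend on $R$.

A fixed cone that omits more than $\tau$ objects contains $R$ with probability at most $e^{-\tau m/n}\le(n+1)^{-(2s+3)}$. A union bound completes the proof. ∎

If $A\subseteq R$, we can test whether a cone contains $R$ using only the landmark matrix. We now select finitely many such cones.

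For each $A\subseteq R$ with $|A|\le s$, fix a polytope $D_A\subseteq\operatorname{span}A$ that contains the unit ball of that space, lies in the ball of radius 2, and has $2^{O(s)}$ facets. The polar of a $1/2$-net of the unit sphere will do. Define
$$\Pi_A=\{(u,\theta):\ u\in D_A,\ \ \theta-\langle u,a\rangle\ge14\,d(a,A)\text{ for all }a\in R\}.$$
This is a pointed polyhedron of dimension at most $s+1$. Its recession cone is $\{0\}\times[0,\infty)$.

Let $\mathcal G$ contain one guide $\theta-\langle u,\cdot\rangle$, labelled by $A$, for each $A$ and each vertex $(u,\theta)$ of $\Pi_A$. Since $s\ge\log n$,
$$|\mathcal G|\le(m+1)^s\,(2^{O(s)}+m)^{s+1}=2^{O(s^2)}.$$
The family $\mathcal G$ and all its clearing tests can be computed from stored values.

> **Algorithm 1: Build$(S,k,t)$**
>
> 1. Draw $R$. Evaluate the landmark matrix and all $\mathcal K(r,r)$. Form $\mathcal G$.
> 2. Call a guide live if it is unused and more than $2\tau$ objects remain uncleared by it.
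> 3. While there is a live guide, choose one uniformly at random. Offer its label $A$ to every object that it has not cleared, and mark it used.

**Theorem 3.3.** *Algorithm 1 makes $O(n^2/t^2+ns^3)$ expected evaluations, and its supports have size at most $s$. With probability at least $1-n^{-2}$, simultaneously for all $q$ with $\rho(q)\le k$,*
$$X(q)\le(2s+5)\tau.$$

*Proof.* The failure event of Lemma 3.2 contributes $O(1)$ to the expected cost, because there are only $n^2$ values to evaluate. Fix a landmark set for which the conclusion of that lemma holds.

*Construction cost.* Step 1 costs $O(n+m^2)$. A guide is helpful to every object in its cone, and that cone contains $R$, so it omits at most $\tau$ objects. Each step serves more than $2\tau$ objects. Hence at least half of all offers are helpful.

By Lemma 3.1, the expected number of offers is at most $4n(1+\log|\mathcal G|)=O(ns^2)$. Each costs at most $s$ evaluations.

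At termination, every guide leaves at most $2\tau$ objects uncleared. For an unused guide this is the stopping rule. A used guide has cleared its whole cone, by (C2).

*A cone for the query.* Let $V$ satisfy (1), with $\dim V\le k$. Apply Corollary 2.4 to $R$. It gives $A\subseteq R$ with $|A|\le s$ and
$$d(a,A)\le\Delta(a)/15\qquad\text{for all }a\in R.$$
Put $g_0(x)=f^*-\langle P_Aq,x\rangle$. For every $r\in S$,
$$|g_0(r)-\Delta(r)|=|\langle q,r-P_Ar\rangle|\le d(r,A). \tag{2}$$
Thus $g_0(a)\ge14\,d(a,A)$ for every landmark $a$, and so $(P_Aq,f^*)\in\Pi_A$. The cone $C_0=C(A,P_Aq,f^*)$ therefore omits at most $\tau$ objects. By (2),
$$g_0(r)\le\tfrac{14}{13}\Delta(r)\qquad\text{for }r\in C_0. \tag{3}$$

*Passing to vertices.* By Carathéodory's theorem, $(P_Aq,f^*)$ is a convex combination of at most $s+2$ vertices of $\Pi_A$, plus a vector $(0,\theta')$ with $\theta'\ge0$. The corresponding guides $g_j\in\mathcal G$ satisfy
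$$\min_j g_j(r)\le g_0(r)\qquad\text{for every }r.$$
Suppose that $r\in C_0$ has been cleared by all these guides. Then (C1) and (3) give
$$\sigma_r\le g_0(r)/10\le\tfrac{14}{130}\Delta(r)\le\Delta(r)/8.$$
At most $\tau+2\tau(s+2)$ objects fail one of these conditions. ∎

## 4 The branch-and-bound algorithm

Evaluating the query against every landmark would be too expensive when $t$ is small. The search therefore selects a few landmarks adaptively.

**Bounding the kernel value.** Suppose that the scores on $E\subseteq R$ are known. For each $r$ we can compute
$$c_E(r)=\langle P_Eq,\hat r\rangle,\qquad e_E(r)=d(\hat r,E)+\sigma_r.$$
Since $f(r)-c_E(r)=\langle q,r-\hat r\rangle+\langle q,\hat r-P_E\hat r\rangle$, we have
$$|f(r)-c_E(r)|\le e_E(r). \tag{4}$$

> **Algorithm 2: Search$(q,k)$**
>
> 1. Set $E=\emptyset$. Mark every object *open*, with $U(r)=\infty$.
> 2. Repeat $2\lceil\log n\rceil$ times:
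>    - Sort the open objects by decreasing $U$.
>    - For each $j\ge0$ such that at least $2^j$ objects are open, draw $16k$ objects independently and uniformly from the first $2^j$. Add their supports to $E$, and evaluate the query on those supports.
>    - For each open $r$, set $U(r)\leftarrow\min\{U(r),\,c_E(r)+e_E(r)\}$. If $e_E(r)=0$, close $r$ and record its score $c_E(r)$.
> 3. Evaluate the open objects in decreasing order of $U$. Stop when none remain, or when the best known score is at least the next value of $U$. Return an object with the best known score.

**Theorem 4.1.** *Algorithm 2 always returns an exact maximizer. If $\rho(q)\le k$ and all supports have size at most $s'\ge1$, it makes $O(X(q)+ks'\log^2n)$ expected evaluations.*

*Proof.* By (4), every $U(r)$ is an upper bound on $f(r)$, and every recorded score is correct. This proves exactness. Step 2 makes $O(ks'\log^2n)$ evaluations.

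Let $Z$ be the set of open objects with $U(r)\ge f^*$. It only shrinks, and it is a prefix of the sorted order. Every maximizer is closed or belongs to $Z$. So Step 3 evaluates only members of the final set $Z$.

Suppose that $|Z|>16X(q)$ at the start of a round. Choose $j$ with $|Z|/2<2^j\le|Z|$, and let $T\subseteq Z$ be the first $2^j$ objects. Let $V$ satisfy (1), with $\dim V\le k$.

At most $|T|/8$ members of $T$ belong to the backlog. After the round, the span of $E$ contains $\hat x$ for every sampled $x$. By Lemma 2.3, applied to the family $(\hat r)_{r\in T}$, at most $|T|/8$ members of $T$ in expectation have $d(\hat r,E)>2\,d(\hat r,V)$. Every other member satisfies
$$e_E(r)\le2\big(d(r,V)+\sigma_r\big)+\sigma_r\le\Big(\frac1{15}+\frac38\Big)\Delta(r).$$

If $\Delta(r)=0$, such an object is closed. Otherwise $2e_E(r)<\Delta(r)$, so $U(r)\le f(r)+2e_E(r)<f^*$. In either case it leaves $Z$. The expected new size of $Z$ is thus at most
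$$|Z|-\tfrac34|T|\le\tfrac58|Z|.$$

Consequently, the expectation of $|Z|\cdot\mathbf 1[|Z|>16X(q)]$ shrinks by a factor of at least $5/8$ in each round. After $2\lceil\log n\rceil$ rounds it is at most 1. Step 3 therefore makes at most $16X(q)+1$ expected evaluations. ∎

**Remark.** The set $E$ has size $O(ks'\log^2n)$, and each $\hat r$ involves at most $s'$ landmarks. The arithmetic cost of a query is thus $n\cdot\mathrm{poly}(k,s',\log n)$.

## 5 Analysis of the tradeoff

Theorems 3.3 and 4.1, with $s'=s$, give the main upper bound.

**Theorem 5.1.** *For every Mercer kernel, every set of $n$ objects, and all $1\le k,t\le n$, Algorithm 1 builds an index with*
$$O\!\left(n^2/t^2+nk^3\log^3n\right)$$
*expected kernel evaluations. Algorithm 2 answers every query exactly. With probability at least $1-n^{-2}$ over the index, every query of directional rank at most $k$ takes*
$$O\!\left(tk^2\log^3n\right)$$
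*expected kernel evaluations.*

The construction performs $2^{O(k^2\log^2n)}$ arithmetic operations. The finished index stores $O(n^2/t^2+nk\log n)$ numbers.

For the converse, recall that the expansion constant of $S$ is the least $c\ge2$ such that doubling the radius of any ball centered in $S$ multiplies its number of objects by at most $c$.

**Theorem 5.2.** *Let $n=L^D$ for integers $L\ge2$ and $D\ge1$, and let $k=\binom{D+2}{2}+2$. Consider a randomized method that makes at most $P$ evaluations during construction and at most $t\ge1$ at query time. Suppose that it succeeds with probability at least $2/3$ for every Mercer kernel, every set of $n$ objects, and every query of directional rank at most $k$.*

1. *If $t\le n/10$, then $P=\Omega(n)$.*
2. *If $t\le n/(40DL)$, then $P=\Omega\big(n^2/(DLt)^2\big)$. This remains true if the expansion constant is promised to be at most a suitable constant depending only on $D$.*

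*Proof.* For the first claim, let one uniformly random object equal the unit vector $q$, and let all the others be zero. The rank is 1. Until it touches the special object, the method receives answers that do not depend on which object is special. It touches at most $2P+2t$ objects and outputs one more. Thus $(2P+2t+1)/n\ge2/3$.

For the second claim, we hide the answer in a set of objects that the construction is unlikely to notice.

*A random set.* Label the objects by $x\in\{0,\dots,L-1\}^D$, and put $M=\lfloor n/(40DLt)\rfloor\ge1$. Choose $a\in\{1,\dots,M\}^D$ and $b\in\{0,\dots,DLM-1\}$ independently and uniformly. Let
$$F=\{x:\langle a,x\rangle=b\}.$$
Each object belongs to $F$ with probability $\pi=1/(DLM)$. So $\mu=\mathbb E|F|=n\pi$ lies in $[40t,80t]$.

For $x\ne y$, condition on all coordinates of $a$ except one in which $x$ and $y$ differ. This shows that $\Pr[\langle a,x-y\rangle=0]\le1/M$, and hence
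$$\Pr[x,y\in F]\le\pi/M=DL\,\pi^2.$$
It follows that $\mathbb E|F|^2\le\mu+DL\mu^2\le2DL\mu^2$. The Paley–Zygmund inequality gives $\Pr[|F|\ge\mu/2]\ge1/(8DL)$.

Condition on this event. Then $|F|\ge20t$, and for every $x\ne y$,
$$\Pr[x,y\in F]\le\beta:=8(DL)^2(80t/n)^2. \tag{5}$$
Finally, choose $x^*$ uniformly from $F$.

*The kernel.* Let $\psi(x)$ list the $k-2$ monomials of degree at most two in $x/L$. There is a vector $q_0\in\mathbb R^{k-2}$ with
$$\langle q_0,\psi(x)\rangle=-(\langle a,x\rangle-b)^2.$$
Let $N$ bound $(\|q_0\|^2+1)^{1/2}$ over all choices of $a$ and $b$, and put $\eta=\min\{1/(30N),\,1/L\}$.

Take further orthonormal vectors $e$ and $(e_x)$, all orthogonal to $\mathbb R^{k-2}$. Give $x$ the feature vector
$$\varphi(x)=\begin{cases}\psi(x)+\eta e,&x\in F\setminus\{x^*\},\\ \psi(x)+\eta e_x,&\text{otherwise.}\end{cases}$$
The query, before normalization, is $q=q_0+e_{x^*}$. Its score is $\eta$ at $x^*$, zero on the rest of $F$, and at most $-1$ elsewhere. So $x^*$ is the unique answer.

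The subspace $V=\mathbb R^{k-2}\oplus\operatorname{span}\{e,e_{x^*}\}$ contains the feature vectors of all objects in $F$. Every other object is at distance $\eta$ from $V$ and has normalized gap at least $1/N$. Thus (1) holds, and $\rho(q)\le k$.

Since $\psi$ includes the linear monomials and $\eta\le1/L$, feature distances are within a factor depending only on $D$ of $\|x-y\|/L$. A Euclidean ball of radius $h$ centered at a grid point contains $\Theta_D(\min\{1+h,L\}^D)$ grid points. The expansion constant is therefore bounded in terms of $D$.

*Indistinguishability.* Fix the method's random choices. Simulate the construction with the answers
$$\langle\psi(x),\psi(y)\rangle+\eta^2\,\mathbf 1[x=y].$$
The pairs it requests do not depend on $F$ or $x^*$. These answers are correct unless a requested pair consists of two distinct members of $F$. By (5), this has probability at most $P\beta$.

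Continue with the query phase. Answer a request for a pair of objects by
$$\langle\psi(x),\psi(y)\rangle+\eta^2\,\mathbf 1[x=y\text{ or }x,y\in F].$$
Answer a request for $\mathcal K(q,x)$ by $\langle q_0,\psi(x)\rangle$, and a request for $\mathcal K(q,q)$ by $\|q_0\|^2+1$.

These answers depend only on $a$ and $b$, and they are correct for every request not involving $x^*$. The simulated query touches or outputs at most $2t+1$ objects. The probability that $x^*$ is among them is at most $(2t+1)/(20t)\le3/20$.

Outside these two events, the real execution equals the simulated one and returns a wrong answer. Hence $P\beta+3/20\ge2/3$, so $P\ge1/(2\beta)$. ∎

**Consequences.** The lower bound also applies, up to constants, to exact methods with bounds on expected cost. It suffices to stop each phase after six times its expected cost.

Taking $L=2$ gives $k=O(\log^2n)$ and
$$P=\Omega\!\left(n+\frac{n^2}{t^2\log^2n}\right)\qquad(t\le n/10).$$
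Here Part 1 covers the values of $t$ outside the range of Part 2. For this and larger polylogarithmic ranks, the bound matches Theorem 5.1 up to polylogarithmic factors. Near-linear construction permits query cost $\widetilde\Theta(\sqrt n)$, while polylogarithmic query cost requires $\widetilde\Theta(n^2)$ construction.

Taking $D$ constant gives $P=\Omega(n^{2-2/D}/t^2)$. So once directional concentration is dropped, near-linear construction and logarithmic query cost cannot both be guaranteed, even with constant expansion and certificates of constant size.

## 6 Sample queries and batches

The expensive computation in Algorithm 1 is the enumeration of guides. When sample queries are available, they can serve as the guides.

**Theorem 6.1.** *Let $\mathcal D$ be any distribution on queries of directional rank at most $k$, and let $1\le\ell\le n$. From $\ell$ independent samples of $\mathcal D$, we can build an index in polynomial time with*
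$$O(nk\log n+\ell^2k^2\log^2n)$$
*expected evaluations. Algorithm 2 answers a fresh query from $\mathcal D$ with $O(n/\ell+k^2\log^2n)$ expected evaluations.*

*Proof.* Condition on the samples $q_1,\dots,q_\ell$. Their guides are $g_i(x)=f_i^*-\langle q_i,x\rangle$, so $g_i(r)$ is the gap $\Delta_i(r)$ of $r$ for $q_i$. Start with no landmarks, and process the samples in uniformly random order. For each $q_i$, do the following.

1. Run Algorithm 2 to find $f_i^*$.
2. Evaluate $q_i$ on all current landmarks. From the stored history of approximations, determine the set $T_i$ of objects not cleared by $g_i$.
3. Evaluate $q_i$ on $T_i$, and set $T=T_i$.
4. While $T$ is nonempty, draw $16k$ independent uniform samples from $T$. Make them landmarks, completing the landmark matrix, and offer them to every object in $T$. Remove from $T$ each $r$ with $14\sigma_r\le\Delta_i(r)$.

Each round of Step 4 removes at least the sampled objects, so the procedure takes polynomial time. Every guide is helpful to every object. Lemma 3.1, with the unprocessed guides as the live ones, gives
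$$\mathbb E\sum_i|T_i|=O(n\log n).$$

By (C1), the backlog in Step 1 is at most $|T_i|$. All supports have size at most $16k$. That step therefore costs $O(|T_i|+k^2\log^2n)$ in expectation.

By Lemma 2.3 and (1), each round of Step 4 leaves at most $|T|/8$ objects in expectation. The offers for $q_i$ thus cost $O(k|T_i|)$ in expectation. Moreover, the probability of more than $j$ rounds is at most $n8^{-j}$, so the number of rounds has second moment $O(\log^2n)$.

By Cauchy–Schwarz, the final number $m$ of landmarks satisfies $\mathbb E\,m^2=O(\ell^2k^2\log^2n)$. The landmark matrix and all executions of Step 2 cost $O(m^2+\ell m)$ together. Adding these terms proves the construction bound.

At the end, every guide has cleared every object. Hence $10\sigma_r\le\min_i\Delta_i(r)$. An object $r$ can belong to the backlog of a fresh query only if its gap for that query is strictly smaller than all $\ell$ sampled gaps. By symmetry, this has probability at most $1/(\ell+1)$. So $\mathbb E\,X(q)\le n/(\ell+1)$, and Theorem 4.1 completes the proof. ∎

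**Corollary 6.2.** *Any batch of $Q$ queries of directional rank at most $k$ can be answered exactly in polynomial time, with no prior index, using*
$$O\!\left(nk\log n+(nQk\log n)^{2/3}+Qk^2\log^2n\right)$$
*expected kernel evaluations.*

*Proof.* Let $\mathcal D$ be uniform on the batch. By Theorem 6.1, building the index and answering all the queries costs
$$O(nk\log n+\ell^2k^2\log^2n+Qn/\ell+Qk^2\log^2n)$$
in expectation. Take $\ell=\min\{n,\lceil(nQ)^{1/3}(k\log n)^{-2/3}\rceil\}$. ∎

## 7 Conclusion

Short certificates suffice for exact max-kernel search with a near-linear number of indexing evaluations and a sublinear number of query evaluations, for every Mercer kernel. For polylogarithmic directional rank of order at least $\log^2 n$, query cost $t$ corresponds to construction cost $n+n^2/t^2$, up to polylogarithmic factors.

Three questions remain open. We do not know whether the guarantee for worst-case queries can be achieved by a polynomial-time construction. We do not know whether the exponent $2/3$ for batches is optimal, since Theorem 5.2 concerns queries that are unknown at construction time. Finally, we have not determined the least slack in $\mathcal K(q,q)$ under which the tradeoff holds.
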